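# Limits of Fixed Packing Integer Programs for Disjoint-Path Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

A list of paths in a graph defines a *packing integer program* whose solutions are the disjoint subfamilies of the list. Kolliopoulos and Stein approximate disjoint-path problems through such a program of polynomial size, built after the connection requests have been read. We ask what is lost if the list is fixed once for the graph, so that the requests affect only the objective, and the program is then solved exactly.

For vertex-disjoint paths on the $n$-vertex square grid, with terminals in a central square, the loss is a factor $n^{1/4\pm o(1)}$. Polynomially many paths achieve this, and $2^{n^{o(1)}}$ paths do no better. The lower bound is unconditional and also holds for edge-disjoint paths on a family of undirected planar graphs of maximum degree three.

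For every constant $C\ge 2$ we also construct directed acyclic graphs with $m$ edges and constant depth on which every fixed list of $m^C$ paths loses a factor $m^{\Omega(1/\log C)}$, even fractionally. Thus polynomially many paths do not suffice for semi-oblivious routing with a subpolynomial ratio in directed graphs.

**Keywords:** packing integer programs, disjoint paths, semi-oblivious routing, lower bounds.

## 1 Introduction

A *packing integer program* (PIP) maximizes $c^Tx$ over nonnegative integer vectors with $Ax\le b$, where all data are nonnegative. Disjoint-path problems take this form when $A$ has a column for every path, but the program then has exponential size. Kolliopoulos and Stein [13] showed that polynomially many columns are enough for approximation. They solve a multicommodity flow relaxation, keep the paths that carry flow, and round the resulting PIP.

Their columns depend on the requests. A network usually serves many sets of requests, so it is natural to ask whether one matrix can serve them all. We allow unlimited time both to choose the columns and to solve the program. The only resource we measure is the number of columns.

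**Disjoint-Path Problems.** Let $G=(V,E)$ have $n$ vertices and $m$ edges. A *request set* $\mathcal T$ is a set of pairs of distinct vertices. It is *realizable* if all its pairs can be joined by disjoint paths, where we specify in each case whether this means edge-disjoint or vertex-disjoint. We write $OPT(\mathcal T)$ for the largest size of a realizable subset.

**Definition 1.1** *A* catalog *is a set $\mathcal C$ of paths of $G$. Its PIP has one column per path, one row per edge (or vertex), and one row per pair of endpoints, all of capacity 1. A request set $\mathcal T$ gives weight 1 to the paths whose endpoints form a request and weight 0 to the others. The integral optimum is denoted by $OPT_{\mathcal C}(\mathcal T)$. The* loss *of $\mathcal C$ is the maximum of $OPT(\mathcal T)/OPT_{\mathcal C}(\mathcal T)$ over request sets with $OPT(\mathcal T)>0$.*

Allowing *congestion* $B$ means raising the edge (or vertex) capacities of the PIP to $B$. The benchmark $OPT$ is unchanged.

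**Overview of previous work.** Two lines of work bear on the question.

(i) In the first, paths are chosen with knowledge of the requests. For edge-disjoint paths, the guarantees in [13] include the ratios $O(\sqrt m)$ and $O(d_o)$, where $d_o$ is the average length of an optimal path. For vertex-disjoint paths on grids, Chuzhoy and Kim [3] give an $\tilde O(n^{1/4})$-approximation. Chuzhoy, Kim and Nimavat prove $2^{\Omega(\log^{1-\varepsilon}n)}$-hardness under a complexity assumption [4], and give an $n^{o(1)}$-approximation when the sources lie on the boundary [5]. These results do not bound the loss of a catalog from below, since our PIP is solved exactly.

(ii) The second is *semi-oblivious routing*. Paths are fixed in advance, all demands are then routed on them, and the objective is congestion. Hajiaghayi, Kleinberg and Leighton [9], whose work is the closest to ours, prove three lower bounds relevant here:

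- $\Omega(\log n/\log\log n)$ for polynomially many paths in grids;
- a polynomial bound for grid paths with a bounded number of bends;
- a polynomial bound in directed graphs when each pair has only $O(n^{1/5})$ paths.

In undirected graphs, polylogarithmic congestion is attainable by Räcke's theorem [15], even with short paths [8] and with very few paths per pair [17]. A polynomial lower bound for undirected graphs must therefore exploit disjointness. The directed lower bound of Azar et al. [2] concerns routings whose flow values are also fixed, so it does not apply to catalogs.

**Summary of our contribution.** Table 1 lists the results. To our knowledge, no polynomial lower bound was known for arbitrary catalogs of arbitrary polynomial size, in either directed or undirected graphs.

| graphs | catalog size | loss | reference |
|---|---|---|---|
| grid, central terminals, vertex-disjoint | any catalog of $2^{n^{o(1)}}$ paths | $\ge n^{1/4-o(1)}$ | Theorem 2.3 |
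| the same | some catalog of $n^{O(1)}$ paths | $O(n^{1/4}\log^{3/2}n)$ | Theorem 4.1 |
| some planar graphs of degree 3, edge-disjoint | any catalog of $2^{m^{o(1)}}$ paths | $\ge m^{1/4-o(1)}$ | Corollary 2.1 |
| some acyclic digraphs of depth $O(C\log C)$, congestion $B$ | any catalog of $m^C$ paths | $\ge m^{\Omega(1/\log C)}/B$ | Corollary 3.1 |

*Table 1: Bounds on the loss of a fixed PIP.*

### 1.1 Planar graphs

Let $G_W$ be the $7W\times 7W$ grid, so $n=49W^2$. Requests in $G_W$ are always confined to its central $W\times W$ square. We show that every catalog of at most $N$ paths, $N\ge n$, has loss at least
$$n^{1/4}\cdot 2^{-O(\sqrt{\log n\,\log\log N})}$$
for vertex-disjoint paths.

The main tool is that a catalog in a planar graph determines a small family of vertex sets, one of which nearly bisects any given large collection of disjoint catalog paths. Its proof combines Matoušek's separator theorem [14] with the fingerprint idea of Kleitman and Winston [12] and a boosting argument of the kind used in [16].

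We apply the tool to requests given by a random automorphism of a tree. Such requests can be routed in a small grid by a recursive permutation layout, in the spirit of [6, 1, 5].

### 1.2 Directed graphs

In directed graphs the obstruction is already fractional. Our instances have constant depth, so the algorithms of [13] achieve a constant ratio on them. A fixed PIP of a prescribed polynomial size nevertheless loses a polynomial factor, even with polylogarithmic congestion. The same construction shows that loss $\alpha$ can require $\exp(m^{\Omega(1/\log\alpha)})$ paths.

Each request has a correct path hidden among many crowded ones. Hiding a good choice among decoys is familiar from lower bounds for simultaneous protocols [7]. The difficulty here is that a graph has only polynomially many possible requests. To keep a path from changing identity we use vectors in convex position, a device taken from [10].

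### 1.3 Simple catalogs

The exponent $1/4$ is attained on $G_W$ by paths made of at most five nearly straight pieces. Their slope is chosen by a discrete form of Kaufman's projection argument [11].

For comparison we also record a direct consequence of [8]. In simple undirected graphs, the ratios $d_o$ and $\sqrt m$ of [13] for edge-disjoint paths survive, up to polylogarithmic factors, when the PIP is fixed.

Section 2 treats planar graphs and Section 3 directed graphs. Section 4 gives the upper bounds, and Section 5 lists open questions.

## 2 Fixed PIPs on planar graphs

### 2.1 Notation and basic facts

Logarithms are base 2, and $[h]=\{1,\dots,h\}$. In this section "disjoint" means vertex-disjoint.

A *string graph* is the intersection graph of a family of curves in the plane. Any family of paths in a planar graph, with repetitions allowed, defines a string graph in which two paths are adjacent when they share a vertex.

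**Theorem 2.1** [14] *Let $H$ be a string graph with $q$ vertices and at most $\mu$ edges, $\mu\ge2$. Its vertices can be partitioned into $V_0,V_1,V_2$ such that $|V_0|=O(\sqrt\mu\log\mu)$, $|V_1|,|V_2|\le 2q/3$, and no edge joins $V_1$ to $V_2$.*

Fix integers $h\ge2$ and $D\ge1$, and put $k=h^D$. Consider the complete rooted $h$-ary tree of depth $D$, with leaf set $[h]^D$. Suppose that $2k$ distinct vertices $s_x,t_x$, $x\in[h]^D$, are given in a graph. Each automorphism $\pi$ of the rooted tree defines a request set
$$\mathcal T_\pi=\{(s_x,t_{\pi(x)}):x\in[h]^D\}.$$

### 2.2 A small family of bisections

**Lemma 2.1** *Let $\mathcal C$ be a nonempty catalog of at most $N$ paths in a planar graph, $N\ge 2$, and let $0<\eta\le1/20$. There are a number $\Lambda=O((\eta^{-1}\log N)^8)$ and a family $\mathcal F$ of at most $2^\Lambda$ vertex sets with the following property. For every set $S$ of at least $\Lambda$ disjoint catalog paths there are $Z\in\mathcal F$ and a partition $S=S_0\cup S_1\cup S_2$ such that*

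*(i) $|S_0|\le\eta|S|$ and $|S_1|,|S_2|\le\frac34|S|$;*

*(ii) the paths of $S_1$ lie in $Z$, and the paths of $S_2$ avoid $Z$.*

**Proof.** Put $\gamma=c_0(\eta/\log N)^3$, where $c_0>0$ is a sufficiently small absolute constant. Let $\Gamma(P)$ be the set of catalog paths that meet $P$, including $P$ itself.

*A bisection for each distribution.* Let $\nu$ be a positive probability distribution on $\mathcal C$. Call $P$ *light* if $\nu(\Gamma(P))\le2\gamma$. Set $M=\lceil N/\gamma\rceil$ and take $\lceil M\nu(P)\rceil$ copies of each light path $P$.

There are at most $M+N\le(1+\gamma)M$ copies, and each meets at most $2\gamma M+N\le3\gamma M$ of them. Their string graph therefore has at most $3\gamma M^2$ edges. Theorem 2.1 gives a partition $V_0,V_1,V_2$ with
$$|V_0|=O(\sqrt\gamma\,M\log M)\le\eta M/4,$$
where the last step uses the choice of $c_0$. Fix one such partition for each $\nu$.

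For $i=1,2$ let $\mathcal C_i(\nu)$ be the set of light paths with a copy in $V_i$. Let $\mathcal C_0(\nu)$ be the remaining light paths. Every path of $\mathcal C_1(\nu)$ is disjoint from every path of $\mathcal C_2(\nu)$. All copies of a path in $\mathcal C_i(\nu)$ lie in $V_i\cup V_0$, so
$$\nu(\mathcal C_0(\nu))\le\frac\eta4,\qquad \nu(\mathcal C_i(\nu))\le\frac23(1+\gamma)+\frac\eta4\le\frac34-\gamma\quad(i=1,2).\tag{1}$$

*The family.* The *tests* of $\nu$ are the three sets $\mathcal C_i(\nu)$ and the sets $X_Q=(\mathcal C\setminus\Gamma(Q))\cup\{Q\}$ for $Q\in\mathcal C$. To *update* $\nu$ by a test $X$, multiply the probabilities of the members of $X$ by $e^\gamma$ and normalize.

Let $R=\lceil4\gamma^{-2}\ln N\rceil$. At most $(N+4)^R$ distributions can be reached from the uniform one by at most $R$ updates. For each of them, put into $\mathcal F$ the set of vertices covered by $\mathcal C_1(\nu)$. Take
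$$\Lambda=\max\{R\log(N+4),\,4/(\gamma\eta)\},$$
which has the stated order.

*Finding the bisection of $S$.* Let $\sigma$ be the uniform distribution on $S$. Start with the uniform $\nu$ on $\mathcal C$, and update as long as some test $X$ has $\sigma(X)>\nu(X)+\gamma$.

The relative entropy $\sum_{P\in S}\sigma(P)\ln(\sigma(P)/\nu(P))$ is nonnegative and is initially at most $\ln N$. Since $e^\gamma-1\le\gamma+\frac34\gamma^2$, an update changes it by
$$-\gamma\sigma(X)+\ln\bigl(1+(e^\gamma-1)\nu(X)\bigr)\le-\gamma^2/4.$$
Hence after at most $R$ updates we have $\sigma(X)\le\nu(X)+\gamma$ for all tests of the current $\nu$.

For this $\nu$ set $S_i=S\cap\mathcal C_i(\nu)$, $i=1,2$, and let $S_0$ be the rest of $S$. Let $Z$ be the vertex set covered by $\mathcal C_1(\nu)$. Then (ii) holds, and (1) gives $|S_1|,|S_2|\le\frac34|S|$.

It remains to bound $S_0$. For $Q\in S$, disjointness gives $\sigma(X_Q)=1$, so $\nu(\Gamma(Q)\setminus\{Q\})\le\gamma$. Thus $Q$ is light unless $\nu(Q)>\gamma$, which holds for at most $1/\gamma$ paths. By (1),
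$$|S_0|\le1/\gamma+(\eta/4+\gamma)|S|\le\eta|S|.\qquad∎$$

### 2.3 The lower bound

Fix a planar graph, terminals $s_x,t_x$ and a catalog as in Lemma 2.1. Put $r=\lceil\log_{4/3}k\rceil$ and $\eta=1/(20r)$, and obtain $\mathcal F$ and $\Lambda$ from the lemma.

A *region* is an intersection of at most $r$ sets, each a member of $\mathcal F$ or the complement of one. The empty intersection is $V$. There are at most $2^{r(\Lambda+2)}$ regions.

For a vertex set $Y$ and a tree node $v$, let $\mathrm{src}_Y(v)$ be the number of leaves $x$ in the subtree of $v$ with $s_x\in Y$. Define $\mathrm{snk}_Y(v)$ in the same way using $t_x$. Put
$$\Phi_Y(v)=\mathrm{src}_Y(v)\cdot\mathrm{snk}_Y(\pi(v)).$$
A child $u$ of $v$ is *exceptional* for $(Y,v)$ if some node $z$ in the subtree of $u$, possibly $u$ itself, satisfies
$$\Phi_Y(z)>\Phi_Y(v)\,h^{-(\mathrm{depth}(z)-\mathrm{depth}(v))}.$$
Let $L=\lceil r(\Lambda+2)+\log k+15D+1\rceil$. Call $\pi$ *good* if, for every region $Y$ and internal node $v$, fewer than $L$ children are exceptional.

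**Lemma 2.2** *A uniformly random automorphism is good with probability at least $1/2$.*

**Proof.** Fix $Y$ and $v$, and condition on $\pi(v)=v'$. This fixes $\Phi_Y(v)$. If $\Phi_Y(v)=0$ or $L>h$, there cannot be $L$ exceptional children, so assume neither holds.

A node $z$ lying $j$ levels below $v$ is mapped uniformly to the $h^j$ nodes that lie $j$ levels below $v'$. Hence the sum of $\Phi_Y(z)$ over such $z$ has expectation $\Phi_Y(v)h^{-j}$. The expected number of terms exceeding this value is at most 1. Summing over $j$, the expected number of exceptional children is at most $D$.

Let $p_{uu'}$ be the probability that $u$ is exceptional given $\pi(u)=u'$. We have just shown that $\sum_{u,u'}p_{uu'}\le hD$. The bijection between the children of $v$ and those of $v'$ is uniform, and given this bijection the maps on their subtrees are independent. So the probability of having $L$ exceptional children is at most
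$$\frac{(h-L)!}{h!}\cdot\frac{(\sum_{u,u'} p_{uu'})^L}{L!}\le\Bigl(\frac eh\Bigr)^L\Bigl(\frac{ehD}L\Bigr)^L\le2^{-L}.$$
Here we used $h!/(h-L)!\ge(h/e)^L$ and $L\ge 2e^2D$. A union bound over the regions and the fewer than $k$ internal nodes completes the proof. ∎

We now fix a good $\pi$ and follow an arbitrary solution down the tree.

A *state* is a triple $(S,Y,v)$. Here $S$ is a nonempty set of disjoint catalog paths contained in the vertex set $Y$, each joining $s_x$ to $t_{\pi(x)}$ for some leaf $x$ in the subtree of $v$. The *density* of the state is $|S|/\sqrt{\Phi_Y(v)}$. We write $S[u]$ for the paths of $S$ whose leaf $x$ is in the subtree of $u$.

Put $\Delta=100rL$. A state is *spread* if $v$ is internal and $|S[u]|\le|S|/\Delta$ for every child $u$ of $v$. To *settle* a state, replace $(S,v)$ by $(S[u],u)$ for a child with $|S[u]|>|S|/\Delta$, and repeat while this is possible. Settling ends at a leaf or in a spread state, and it shrinks $S$ by a factor of at most $\Delta$ per level.

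> **PROCEDURE DESCEND$(S)$**
>
> **Step 1.** Set $Y=V$, let $v$ be the root, and settle.
>
> **Step 2.** If $v$ is a leaf, stop. Otherwise apply Lemma 2.1 to $S$. Replace $(S,Y)$ by whichever of $(S_1,Y\cap Z)$ and $(S_2,Y\setminus Z)$ gives the larger density.
>
> **Step 3.** Call a child $u$ of $v$ *large* if $|S[u]|\ge|S|/(2\Delta)$. If fewer than $L$ children are large, delete their paths from $S$ and go to Step 2.
>
> **Step 4.** Otherwise choose a large child $u$ that is not exceptional for $(Y,v)$. Replace $(S,v)$ by $(S[u],u)$, settle, and go to Step 2.

*Figure 1: The procedure used in the proof of Theorem 2.2.*

**Theorem 2.2** *There is an absolute constant $c$ such that the following holds. Take any planar graph with distinct terminals $s_x,t_x$, $x\in[h]^D$, and any catalog $\mathcal C$ of at most $N$ paths, $N\ge2$. With probability at least $1/2$ over a uniformly random automorphism $\pi$,*
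$$OPT_{\mathcal C}(\mathcal T_\pi)\le\sqrt k\,\bigl(c\log(Nk)\bigr)^{18D}.$$

**Proof.** We may assume that $\mathcal C$ is nonempty. Let $\pi$ be good and let $S$ be a solution of size $t\ge1$. Run the procedure of Figure 1. We show that whenever Step 2 is entered the state is spread or at a leaf, and we track the density, which starts at $t/k$.

*Step 1.* Descending $j$ levels divides $\Phi_V$ by $h^{2j}$. The density is thus multiplied by at least $(\sqrt h/(2\Delta))^j$.

*Step 2.* A spread state has $|S|\ge\Delta\ge\Lambda$, so Lemma 2.1 applies. Both $S_1$ and $S_2$ have at least $(\frac14-\eta)|S|\ge|S|/5$ paths. By the Cauchy–Schwarz inequality,
$$\sqrt{\Phi_{Y\cap Z}(v)}+\sqrt{\Phi_{Y\setminus Z}(v)}\le\sqrt{\Phi_Y(v)}.$$
Since $|S_1|+|S_2|\ge(1-\eta)|S|$, the density is multiplied by at least $1-\eta$. In the new state, every child holds at most a $5/\Delta$ fraction of the paths.

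After the $i$-th bisection we have $1\le|S|\le(3/4)^ik$. So there are at most $r$ bisections, and $Y$ is always a region.

*Step 3.* At most a fraction $5L/\Delta=\eta$ of the paths is deleted. Each remaining child held less than a $1/(2\Delta)$ fraction before the deletion, so the new state is spread. The density is multiplied by at least $1-\eta$.

*Step 4.* The required child exists because $\pi$ is good. Suppose the step descends $j\ge1$ levels in total. Then $|S|$ shrinks by a factor of at most $2\Delta^j$. Since $u$ is not exceptional, $\Phi_Y$ shrinks by a factor of at least $h^j$. The density is multiplied by at least $(\sqrt h/(2\Delta))^j$.

The procedure therefore stops at a leaf. There $|S|=1$ and $\Phi_Y=1$, so the density is 1. Altogether,
$$1\ge\frac tk\,(1-\eta)^{2r}\Bigl(\frac{\sqrt h}{2\Delta}\Bigr)^D\ge\frac{0.9\,t}{\sqrt k\,(2\Delta)^D}.$$
Finally, $\Delta=O(r^2\Lambda)=O(\log^{10}k\cdot\log^8N)$, which gives the stated bound. ∎

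### 2.4 Application to the grid

Theorem 2.2 holds in every planar graph. It remains to find a small one in which all the sets $\mathcal T_\pi$ are realizable.

**Lemma 2.3** *The square grid of side $3Dhk$ contains distinct terminals $s_x,t_x$, $x\in[h]^D$, with the sources on the top row, such that every $\mathcal T_\pi$ is realizable.*

**Proof.** We use the following fact. In a grid with at least $\max\{q,2\}$ rows, any $q$ vertices of the top row can be joined to any $q$ vertices of the bottom row by disjoint paths that preserve their order. Indeed, a set of fewer than $q$ vertices misses some row, the column of some given top vertex, and the column of some given bottom vertex. Menger's theorem supplies the paths, and planarity forces the order.

We define rectangles $R_j$. Each has $h^j$ sinks and $h^j$ *ports*, both indexed by $[h]^j$. The ports are the first $h^j$ vertices of the top row, in lexicographic order. The rectangle $R_0$ is a single vertex, which is both port and sink.

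For $j\ge1$, the rectangle $R_j$ is a stack of $h$ *floors*. A floor consists of a strip of $h^j$ rows and, below it, a copy of $R_{j-1}$ with $h^j$ extra columns on each side. Sink $y$ of the copy on floor $i$ is sink $(i,y)$ of $R_j$. The width of $R_j$ is $1+2(h+\dots+h^j)\le5h^j$ and its height is $jh^{j+1}+h^j$. So $R_D$ fits at the top of the square, and we take its ports as the sources.

We show by induction that $R_j$ routes every automorphism of the tree of depth $j$. Group the paths into $h$ bundles according to the first letter of their port.

On floor $i$, exactly one surviving bundle has its sinks in that floor's copy of $R_{j-1}$. Use the strip to move this bundle above the ports of the copy. At the same time, move the bundles on its left and right to the extra columns on the respective sides. This preserves the order, so the fact above applies. The chosen bundle is completed inside the copy by induction, and the other bundles go straight down to the next floor. ∎

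The main result of this section follows.

**Theorem 2.3** *For large $W$ and $N\ge n$, every catalog of at most $N$ paths in $G_W$ has loss at least*
$$n^{1/4}\cdot2^{-O(\sqrt{\log n\,\log\log N})}$$
*for vertex-disjoint paths. In particular, for every $\varepsilon>0$ there is $\delta>0$ such that, for large $n$, catalogs of at most $2^{n^\delta}$ paths have loss at least $n^{1/4-\varepsilon}$.*

**Proof.** The bound is trivial if $\log\log N>\log W$. Otherwise put
$$D=\Bigl\lceil\sqrt{\log W/\log\log N}\Bigr\rceil,\qquad h=\bigl\lfloor(W/(3D))^{1/(D+1)}\bigr\rfloor.$$
For large $W$ we have $h\ge2$, $3Dhk\le W$, and $\log k\ge\log W-O(D+D^{-1}\log W)$.

Place the terminals of Lemma 2.3 in the central square, so that $OPT(\mathcal T_\pi)=k$ for every $\pi$. By Theorem 2.2, applied to all of $G_W$, the logarithm of the loss is at least
$$\tfrac12\log k-O(D\log\log N)\ge\tfrac12\log W-O\bigl(\sqrt{\log W\log\log N}\bigr).$$
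The theorem follows since $n=49W^2$. ∎

**Corollary 2.1** *The bounds of Theorem 2.3 hold for edge-disjoint paths on a family of undirected planar graphs of maximum degree 3.*

**Proof.** Replace each grid vertex by a 5-cycle. Attach its incident edges, in their planar order, to distinct vertices of the cycle. Attach a pendant vertex to one further cycle vertex, and let it serve as the terminal.

The size grows by a constant factor, and every $\mathcal T_\pi$ remains realizable. In a graph of maximum degree 3, edge-disjoint paths whose endpoints are distinct pendant vertices are vertex-disjoint. Hence Theorem 2.2 applies as before. ∎

**Remark 2.1** The grid has at most $n^{\beta+2}$ paths with at most $\beta$ bends. Hence any method whose paths have $n^{o(1)}$ bends loses a factor $n^{1/4-o(1)}$, even if it knows the requests. By Lemma 2.3, the lower bound also holds on a square grid with all sources on the boundary, where [5] achieves ratio $n^{o(1)}$ in polynomial time.

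## 3 Fixed PIPs on directed graphs

### 3.1 The construction

Fix $d\ge2$ and an even integer $a$. A *type* is a pair $(z,b)$, where $z\in\mathbb Z_d^a$ and $b\in\{0,1,*\}^a$ has exactly $a/2$ stars. A *slot* is a pair $(z',b')\in\mathbb Z_d^a\times\{0,1\}^a$.

There are $d$ *stages*. Type $(z,b)$ *may use* slot $(z',b')$ at stage $i\in[d]$ if, for every coordinate $j$,

- $(z'_j,b'_j)=(z_j,b_j)$ when $b_j\ne*$, and
- $z'_j=z_j+i$ when $b_j=*$.

Number the types $1,\dots,K$, where $K\le(3d)^a$, and give type $p$ the vector $u_p=(p,p^2)$. Put $X=[dK]\times[dK^2]$ and $X'=[2dK]\times[2dK^2]$. The graph $H_{a,d}$ has three kinds of edges.

1. For each stage $i$, slot $y$ and point $\xi\in X'$ there is a *slot edge* $e(i,y,\xi)$, with its own tail and head.
2. Suppose type $p$ may use $y$ at stage $i<d$ and $y'$ at stage $i+1$, and $\xi,\xi+u_p\in X'$. Then a *connector* joins the head of $e(i,y,\xi)$ to the tail of $e(i+1,y',\xi+u_p)$.
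3. For each type $p$ and each $x\in X$ there are a source $s_{p,x}$ and a sink $t_{p,x}$. The source has an edge to the tail of $e(1,y,x+u_p)$ whenever $p$ may use $y$ at stage 1. The sink has an edge from the head of $e(d,y,x+du_p)$ whenever $p$ may use $y$ at stage $d$.

The graph is acyclic, has $m=d^{\Theta(a)}$ edges, and all its paths have at most $2d+1$ edges.

**Lemma 3.1** *Every path from $s_{p,x}$ to $t_{p,x}$ passes, at each stage, through a slot that $p$ may use at that stage.*

**Proof.** Let $q_1,\dots,q_{d-1}$ be the types that define its connectors. Then $\sum_i u_{q_i}=(d-1)u_p$. The two coordinates of this equation give $\sum_i(q_i-p)^2=0$, so every connector belongs to type $p$. ∎

### 3.2 The lower bound

For a function $f:[a]\times\mathbb Z_d\to\{0,1\}$, call the type $(z,b)$ *active* if $b_j=f(j,z_j)$ at every unstarred coordinate. Let $\mathcal T_f$ consist of the pairs $(s_{p,x},t_{p,x})$ with $p$ active and $x\in X$. Then
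$$|\mathcal T_f|=\binom a{a/2}d^a|X|\ge\frac{(2d)^a|X|}{a+1}.\tag{2}$$
The *agreement* of a slot $y=(z',b')$ is $\mathrm{ag}(y)=|\{j:b'_j=f(j,z'_j)\}|$.

**Lemma 3.2** *Every $\mathcal T_f$ is realizable by vertex-disjoint paths.*

**Proof.** At stage $i$, route the request $(p,x)$ through $e(i,y,x+iu_p)$, where $y$ is the permitted slot that disagrees with $f$ at every starred coordinate. This slot agrees with $f$ at all other coordinates, because $p$ is active.

Given $f$ and $i$, the slot $y$ therefore determines the starred coordinates, and hence $p$. The point $x+iu_p$ then determines $x$. So distinct requests use distinct slot edges, and their paths are vertex-disjoint. ∎

**Theorem 3.1** *Let $d\ge2$, and let $a$ be even and larger than an absolute constant. For every catalog of fewer than $e^{ad/16}$ paths in $H_{a,d}$ there is a request set $\mathcal T$, realizable by vertex-disjoint paths, with the following property. For every $B\ge 1$, the linear relaxation of the PIP with congestion $B$ has value at most $B|\mathcal T|/1.02^a$.*

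**Proof.** Choose $f$ uniformly at random. Fix a catalog path from $s_{p,x}$ to $t_{p,x}$, where $p=(z,b)$, and let $y_1,\dots,y_d$ be its slots. Condition on $p$ being active. This event involves only the values $f(j,\cdot)$ for unstarred $j$.

By Lemma 3.1, the unstarred coordinates contribute exactly $ad/2$ to $\sum_i\mathrm{ag}(y_i)$. For a starred coordinate $j$, the arguments $z_j+i$, $i\in[d]$, are distinct. So the starred coordinates contribute a sum of $ad/2$ independent fair bits. By Hoeffding's inequality, this sum is below $ad/8$ with probability at most $e^{-ad/16}$.

By the union bound there is an $f$ such that every catalog path serving a request of $\mathcal T_f$ satisfies
$$\sum_{i=1}^d\mathrm{ag}(y_i)\ge5ad/8.$$
Fix this $f$ and take $\mathcal T=\mathcal T_f$, which is realizable by Lemma 3.2.

Give $e(i,y,\xi)$ length $2^{\mathrm{ag}(y)}$, and give all other edges length 0. The total length is $d\cdot4|X|\cdot(3d)^a$. By convexity, every catalog path serving a request has length at least $d\,2^{5a/8}$. A fractional solution with congestion $B$ thus has value at most $4B|X|(3d)^a2^{-5a/8}$. By (2), this is at most
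$$4B(a+1)\bigl(3/2^{13/8}\bigr)^a\,|\mathcal T|.$$
Since $2^{13/8}/3>1.028$, the theorem follows for large $a$. ∎

**Corollary 3.1** *(i) For every $C\ge2$ there are arbitrarily large directed acyclic graphs of depth $O(C\log C)$ on which every catalog of at most $m^C$ paths has loss at least $m^{\Omega(1/\log C)}/B$ with congestion $B$. Moreover, for each such catalog some realizable request set needs congestion $m^{\Omega(1/\log C)}$ to be routed completely, even fractionally.*

*(ii) For every $\alpha\ge2$ there are arbitrarily large directed acyclic graphs on which every catalog of loss at most $\alpha$ has at least $\exp(m^{\Omega(1/\log\alpha)})$ paths.*

**Proof.** We have $m\le d^{c_1a}$ for an absolute constant $c_1$.

For (i), choose $d=O(C\log C)$ with $d/16>c_1C\ln d$, and let $a$ grow. Then $m^C<e^{ad/16}$ and $1.02^a=m^{\Omega(1/\log C)}$. By Theorem 3.1, routing all of $\mathcal T$ requires $B\ge1.02^a$.

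For (ii), choose an admissible $a=O(\log\alpha)$ with $a\ge16$ and $1.02^a>\alpha$, and let $d$ grow. A catalog of loss at most $\alpha$ needs at least $e^{d}$ paths, and $d\ge m^{1/(c_1a)}$. ∎

For fixed large $d$, Theorem 3.1 says that $m^{\Omega(d/\log d)}$ paths are needed for subpolynomial loss at depth $2d+1$. Listing all paths, which gives loss 1, takes $m^{O(d)}$ columns. So at constant depth the trivial catalog is optimal in the worst case, up to a factor $O(\log d)$ in the exponent.

## 4 Catalogs of polynomial size

### 4.1 The grid

For $\theta\in[0,1)$ put $p_\theta(x,y)=x-\lfloor\theta y\rfloor$. *Track* $c$ of slope $\theta$ is the staircase through the points $(c+\lfloor\theta y\rfloor,y)$, $y\in\mathbb Z$. From each of these points it takes at most one step right and then one step up to the next.

On track $c$ the function $p_\theta$ takes only the values $c$ and $c+1$. So tracks whose numbers differ by at least 2 are disjoint. A vertex $v$ lies on track $p_\theta(v)$.

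Let $\mathcal C_W$ contain one shortest path for every pair of vertices. Let it also contain every path made of at most five pieces of rows and of tracks of one common slope, where the denominator of the slope is a power of two not exceeding $W$. A piece is determined by its endpoints and the slope up to a constant number of choices, so $|\mathcal C_W|=O(n^7)$.

**Theorem 4.1** *For vertex-disjoint paths in $G_W$, with requests in the central square, the catalog $\mathcal C_W$ has loss $O(n^{1/4}\log^{3/2}n)$.*

**Proof.** Distances are measured in the $\ell_\infty$ norm. Take an optimal realizable set. For some power of two $\ell<W$, an $\Omega(1/\log W)$ fraction of its requests have their endpoints at distance in $[\ell,2\ell)$. Keep only these requests.

If $\ell<512$, the shortest path of each request meets $O(1)$ others, because the terminals are distinct. A constant fraction can then be routed. So assume $\ell\ge512$ and put $\lambda=\ell/64$.

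*Grouping.* A ball of integer radius $R$, $1\le R<\ell/2$, contains at most $8R$ terminals. Indeed, these terminals belong to different requests, whose disjoint paths all meet the $8R$ boundary vertices of the ball.

Divide the grid into cells of side $\lambda$, and group the requests by the ordered pair of cells that contain their endpoints. A group has $g\le8\lambda$ requests. We will route $\Omega(\sqrt{g/\log\ell})=\Omega(g/\sqrt{W\log W})$ of them within distance $3\ell$ of the bounding box of the group's terminals.

This suffices. These neighborhoods lie inside $G_W$, and each meets the neighborhoods of only $O(1)$ other groups. So some groups with disjoint neighborhoods hold a constant fraction of the requests, and the total loss is $O(\sqrt W\log^{3/2}W)$.

*Choosing the slope.* Fix a group, and choose $\theta$ uniformly from $\{0,1/\ell,\dots,(\ell-1)/\ell\}$. Let $(x_0,y_0)$ be the difference of the endpoints of one of its requests.

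The event $|x_0-\theta y_0|<\ell/8$ is impossible if $|y_0|\le\ell/2$. Otherwise it confines $\theta$ to an interval of length less than $1/2$. So its probability is at most $1/2+1/\ell$.

Two requests *clash* if the values of $p_\theta$ at their sources, or at their sinks, differ by at most 1. Consider two terminals in one cell, with difference $(x,y)$ and distance $R$. A clash between them implies $|x-\theta y|<2$. For $R\ge4$ this forces $|y|\ge R/2$ and confines $\theta$ to an interval of length at most $8/R$. So for every $R$ the probability is at most $9/R$.

Summing over dyadic ranges of $R$, and using the bound on terminals in a ball, the expected number of clashing pairs is $O(g\log\ell)$. By Markov's inequality, some $\theta$ has $O(g\log\ell)$ clashing pairs and satisfies $|x_0-\theta y_0|\ge\ell/8$. Fix it.

Turán's theorem gives $g'=\Omega(g/\log\ell)$ requests without clashes. By the Erdős–Szekeres theorem, $t=\lceil\sqrt{g'}\rceil\le\lambda$ of them have source tracks $\sigma_1<\dots<\sigma_t$ and monotone sink tracks $\tau_1,\dots,\tau_t$.

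The function $p_\theta$ varies by at most $2(\lambda-1)$ on a cell. So the source tracks are separated from the sink tracks by at least $\ell/8-1-4(\lambda-1)>4\lambda$. Exchanging the names of sources and sinks if necessary, we assume that the source tracks are on the left.

*Routing.* Let $y^+$ and $y^-$ be the highest and lowest rows that contain terminals of the group.

If the $\tau_i$ decrease, path $i$ climbs track $\sigma_i$ to row $y^++t+1-i$, follows that row to track $\tau_i$, and descends to its sink.

If the $\tau_i$ increase, put $\mu_i=\sigma_t+2(t+1-i)$. These tracks lie in the gap between the sources and the sinks. Path $i$ climbs track $\sigma_i$ to row $y^++t+1-i$ and follows that row to track $\mu_i$. It then descends to row $y^--i$, follows that row to track $\tau_i$, and climbs to its sink.

In both cases any two track numbers in use differ by at least 2. The arches above row $y^+$ are nested, with the wider ones higher. The arches below row $y^-$ are nested, with the wider ones lower. So the paths are disjoint, and they belong to $\mathcal C_W$.

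The rows used span at most $2\ell+4\lambda<3\ell$, and a track moves by at most one column per row. Hence the paths stay in the required neighborhood. ∎

### 4.2 General undirected graphs

We use the following case of the theorem of Ghaffari, Haeupler and Zuzic.

**Theorem 4.2** [8] *Let $G$ be a simple undirected graph and let $\ell\ge1$. Every pair at distance at most $\ell$ can be given a distribution on paths joining it, each of at most $\ell\log^{O(1)}n$ edges, such that the following holds. If a set of pairs can be joined by edge-disjoint paths of at most $\ell$ edges, then their distributions put expected load at most $\log^{O(1)}n$ on every edge.*

**Corollary 4.1** *Every simple undirected graph has a catalog $\mathcal C$ of $O(n^3m)$ paths such that, for edge-disjoint paths, $OPT_{\mathcal C}\ge OPT/(d_o\log^{O(1)}n)$. Its loss is at most $\sqrt m\log^{O(1)}n$.*

**Proof.** By Carathéodory's theorem, each distribution in Theorem 4.2 can be supported on at most $m+1$ of its paths without changing its edge loads. List these paths for all pairs and all $\ell\le n$.

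At least half of the optimal paths have at most $2d_o$ edges. Scaling down the distributions of their pairs gives a fractional solution of value $OPT/\log^{O(1)}n$. Its columns have at most $\alpha=d_o\log^{O(1)}n$ nonzero entries each.

Take a maximal packing among these columns, say of size $t$. It uses at most $\alpha t$ rows, and every column of the fractional solution meets one of them. So the fractional value is at most $\alpha t$, which proves the first claim. The second follows from $d_o\le m/OPT$ and $OPT_{\mathcal C}\ge1$. ∎

## 5 Concluding remarks

The PIPs of [13] depend on the requests, and we have measured the price of removing this dependence. For edge-disjoint paths in simple undirected graphs, the ratios $d_o$ and $\sqrt m$ survive up to polylogarithmic factors. In directed graphs the ratio $d_o$ fails by a polynomial factor. For vertex-disjoint paths on the grid with central terminals, the exponent of the loss is $1/4$ for every number of columns from $O(n^7)$ to $2^{n^{o(1)}}$. These lower bounds concern programs whose columns are paths, and they are not hardness results for general algorithms.

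Two gaps remain. For edge-disjoint paths in general undirected graphs, the worst-case loss of polynomial-size catalogs lies between $m^{1/4-o(1)}$ and $m^{1/2+o(1)}$. For directed graphs, we do not know whether $2^{m^{\varepsilon}}$ paths always suffice for polylogarithmic *fractional* loss. Theorem 3.1 does not exclude this.
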